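# A Short Proof of Posterior Model Consistency in Regression of Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moreno, Girón and Casella (2015) stated a consistency theorem for Bayesian variable selection with $k=O(n^b)$ regressors and three standard Bayes factors. Bernoulli model priors are consistent only for $b<1/2$, while the hierarchical uniform prior is consistent for all $b\le1$.

We give an elementary proof that treats the three Bayes factors together and needs no asymptotic expansion of them. Models with at most $\sqrt n$ regressors are controlled by a geometric series. All larger models are removed at once by a single test.

The proof also exposes an exception to the original statement, which is false when the null model is true and the design is saturated or, for intrinsic priors, nearly saturated. We locate this exception up to a constant factor in $n-k$.

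## 1. Introduction

Variable selection among $k$ regressors compares $2^k$ models. When $k$ grows with the sample size $n$, each wrong model may lose to the true one while the wrong models together retain most of the posterior probability. Moreno, Girón and Casella (2015), hereafter MGC, studied this question for the $g$-prior with $g=n$, the Zellner–Siow mixture of $g$-priors and the intrinsic priors. Their main result, Theorem 3, says that the answer is the same for all three and is decided by the model prior and the growth of $k$.

Their argument approximates each Bayes factor, in one way for $b<1$ and in another for $b=1$, and then sums the approximations case by case. For $b=1$ the sum is further approximated by an integral. Each residual sum of squares is replaced along the way by its limit in probability. For a model with $d$ superfluous regressors this discards a factor of about $\exp(\chi^2_d/2)$, which has infinite mean. A complete proof must control these factors over a growing number of models.

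Several other papers are close to the problem. Johnson and Rossell (2012) found the obstruction at $k\approx\sqrt n$, and our proof of inconsistency uses their idea of adding one regressor to the true model. Shang and Clayton (2011), Mukhopadhyay (2015) and Wang and Maruyama (2018) studied consistency for other priors on the coefficients. Yang and Womack (2019) allowed $k$ proportional to $n$ under a Poisson prior on model size, and they discussed the infinite mean just mentioned. The closest method is that of Rossell (2018), who bounded the expected posterior probability of each model through chi-square and $F$ tails, for model sizes of smaller order than $n$. Our estimate for small overfitted models is a moment version of his bounds. Summing fractional powers is also a familiar device (Walker, 2004).

The main simplification concerns the large models, whose Bayes factors we never estimate. We use instead the testing argument of Schwartz (1965). If an event is likely under the truth and uniformly unlikely under a family of models, then the family has little posterior probability. The number of models in the family is irrelevant, since their prior probabilities add up to at most one. In the present problem a single event suffices.

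### 1.1 Notation

The $n\times(k+1)$ design matrix contains the intercept and has full column rank, so $k\le n-1$. A model $M_J$ is indexed by its set of regressors $J\subseteq F=\{1,\dots,k\}$, and $j=|J|$. The null model is $M_0=M_\emptyset$. The true model $M_T$ is fixed, with $t=|T|$ nonzero coefficients.

The Bayes factors below are invariant under changes of location and scale of the response. We therefore center the response and the regressors, identify the space of centered vectors with $\mathbb R^m$, where $m=n-1$, and divide the response by the true error standard deviation. Let $H_J$ be the orthogonal projection onto the span of the centered regressors in $J$. The data then have the law

$$y\sim P=N_m(\mu,I),\qquad H_T\mu=\mu .$$

Put

$$S_J=\|(I-H_J)y\|^2,\qquad \mathcal B_J=S_J/\|y\|^2 .$$

We call $J$ *small* if $j\le\sqrt n$ and *large* otherwise. The symbol $\mathrm E[Z;A]$ denotes the expectation of $Z1_A$ under $P$. The positive constants $c$ and $C$ may change from line to line, but never depend on $n$, $k$ or $J$. Throughout, $n$ is sufficiently large.

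### 1.2 Summary

Section 2 states the assumption on the design. Section 3 defines the Bayes factors and proves the two lemmas we need. Section 4 states the theorem and the exception, and Section 5 collects the conclusions. The theorem is proved in Appendix A. The examples in Appendix B play no part in that proof.

## 2. Posterior Model Consistency

Let $B_J$ be the Bayes factor of $M_J$ against $M_0$, and let $\pi$ be the model prior. Then

$$\Pr(M_T\mid y)=\Big(1+\sum_{J\ne T}R_J\Big)^{-1},\qquad R_J=\frac{\pi(M_J)B_J}{\pi(M_T)B_T}. \tag{1}$$

**Definition.** A procedure is *posterior model consistent* under $M_T$ if $\Pr(M_T\mid y)\to1$ in $P$-probability or, equivalently, if $\sum_{J\ne T}R_J\to0$ in $P$-probability.

We assume that there are constants $\delta,\Delta>0$ such that

$$\|\mu\|^2\le\Delta n,\qquad \|(I-H_J)\mu\|^2\ge\delta n\quad\text{for all small }J\not\supseteq T. \tag{D}$$

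This makes explicit the design assumptions of MGC. Their pseudo-distance from $M_T$ to $M_J$ is $\|(I-H_J)\mu\|^2/(2n)$. They take it to have a finite limit, which is positive when $J\not\supseteq T$, and they use this for models that vary with $n$. We require the lower bound only for small models. Under the null model, (D) holds for every design.

For example, the lower bound holds if the sample covariance matrices of the regressors in $J\cup T$, for $J$ small, have eigenvalues bounded away from zero. Indeed, $(I-H_J)\mu$ is a combination of those regressors in which each member of $T\setminus J$ keeps its nonzero coefficient. Some uniformity in $J$ is indispensable. Without it, the last regressor could be so close to a true one that exchanging the two would hardly alter the Bayes factor.

## 3. Priors and Bayes Factors

### 3.1 Priors for Model Parameters

The three Bayes factors, given by formulae (2)–(4) of MGC, have the common form $B_J=\mathrm E_w\,L_J(n/w)$, where

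$$L_J(g)=\frac{(1+g)^{(m-j)/2}}{(1+g\mathcal B_J)^{m/2}}=(1+g)^{-j/2}\Big(\mathcal B_J+\frac{1-\mathcal B_J}{1+g}\Big)^{-m/2}. \tag{2}$$

Here $\mathrm E_w$ averages over a positive random variable $w$, with

- $w=1$ for the $g$-prior with $g=n$, giving $B^{g=n}$;
- $w\sim\chi^2_1$ for the mixture of $g$-priors, giving $B^{\rm Mix}$;
- $w=(j+2)\sin^2\varphi$, with $\varphi$ uniform on $(0,\pi/2)$, for the intrinsic priors, giving $B^{\rm IP}$.

The last case is checked by writing $L_J(n/w)=w^{j/2}(n+w)^{(m-j)/2}(n\mathcal B_J+w)^{-m/2}$. The representation of intrinsic priors as mixtures of $g$-priors is known (Womack, León-Novelo and Casella, 2014).

From now on $g=n/w$. In all three cases,

$$\mathrm E_w\,w^{j/2}\le(j+2)^{j/2},\qquad \Pr(n\le g\le2n)\ge c\quad\text{for }j\le t+1. \tag{3}$$

For the mixture, the first inequality follows from $(\mathrm E_w w^{j/2})^2\le \mathrm E_w w^j=1\cdot3\cdots(2j-1)\le j^j$. In the other two cases $w\le j+2$. The second inequality holds because $\{1/2\le w\le1\}$ has a positive probability that does not depend on $n$.

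### 3.2 Priors for Models

The Bernoulli prior, with fixed $\theta\in(0,1)$, and the hierarchical uniform prior are

$$\pi(M_J\mid\theta)=\theta^j(1-\theta)^{k-j},\qquad \pi^{\rm HU}(M_J)=\frac1{k+1}\binom kj^{-1}.$$

### 3.3 Bounds for the Bayes Factors

**Lemma 1.**

(i) *For every $J$, we have $B_J\le\{(j+2)/n\}^{j/2}\,\mathcal B_J^{-m/2}$.*

(ii) *If $\mathcal B_T\ge1/(2+\Delta)$, $J\supseteq T$ and $j\le t+1$, then $B_J\ge c\,n^{-j/2}\,\mathcal B_T^{-m/2}$.*

*Proof.* By (2), $L_J(g)\le(w/n)^{j/2}\mathcal B_J^{-m/2}$, and (3) gives (i). For (ii), restrict the average to $n\le g\le2n$. There $1+g\le3n$, and the last parenthesis in (2) is at most $\mathcal B_T+1/n\le\mathcal B_T\,e^{(2+\Delta)/n}$. ∎

Let $z\sim N_m(0,I)$ be independent of $g$, where $g$ has the law that Section 3.1 assigns to $M_J$. Let $Q_J$ be the law of

$$y=\sqrt{1+g}\,H_Jz+(I-H_J)z. \tag{4}$$

Given $g$, this vector is $N_m(0,I+gH_J)$. The next lemma rests on the classical fact that an invariant Bayes factor is the likelihood ratio of a maximal invariant (see Berger, Pericchi and Varshavsky, 1998).

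**Lemma 2.** *If the event $A$ depends on $y$ only through $u=y/\|y\|$, then for every $J$,*

$$\mathrm E[B_J/B_T;A]\le C\,n^{t/2}\,Q_J(A).$$

*Proof.* If $y\sim N_m(0,\Sigma)$, integrating out the radius shows that $u$ has density $|\Sigma|^{-1/2}(u'\Sigma^{-1}u)^{-m/2}$ with respect to the uniform law on the sphere. For $\Sigma=I+gH_J$, this is the last expression in (2). Hence $B_J$ is the density of $u$ under $Q_J$, and

$$\int_A (B_J/B_T)\,dQ_T=Q_J(A).$$

It remains to show that $P\le Cn^{t/2}Q_T$. With $v=H_Ty$, the ratio of the $N_m(\mu,I)$ density to the $N_m(0,I+gH_T)$ density is

$$(1+g)^{t/2}\exp\Big\{\frac{\|v\|^2}{2(1+g)}-\frac{\|v-\mu\|^2}2\Big\}\le(1+g)^{t/2}\,e^{\|\mu\|^2/(2g)},$$

because $\|v\|^2\le(1+g)\|v-\mu\|^2+(1+1/g)\|\mu\|^2$. For $n\le g\le 2n$, the bound is at most $(3n)^{t/2}e^{\Delta/2}$. By (3), these values of $g$ have probability at least $c$. ∎

## 4. Posterior Model Consistency for $k=O(n^b)$, $0\le b\le1$

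**Theorem 1.** *Assume* (D), *and use any of the Bayes factors $B^{g=n}$, $B^{\rm Mix}$ and $B^{\rm IP}$.*

(i) *With the Bernoulli prior, the procedure is posterior model consistent if $k=O(n^b)$ with $b<1/2$. It is inconsistent if $\limsup k/\sqrt n>0$, and in particular if $k$ has exact order $n^b$ with $1/2\le b\le1$.*

(ii) *With the hierarchical uniform prior and $M_T\ne M_0$, the procedure is posterior model consistent for every sequence $k\le n-1$. When $M_T=M_0$, it is consistent provided that*

$$n-k\ge2\quad\text{for }B^{g=n}\text{ and }B^{\rm Mix},\qquad n-k\ge500\log n\quad\text{for }B^{\rm IP}. \tag{5}$$

*Proof.* See Appendix A. ∎

Condition (5) is automatic when $b<1$, and also when $b=1$ and $\limsup k/n<1$. It allows $k/n\to1$ as well. It does not appear in Theorem 3 of MGC, but that theorem is false without a condition of this kind.

**Proposition 1.** *Let $M_T=M_0$, and use the hierarchical uniform prior.*

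(i) *If $n-k=1$, then $\Pr(M_0\mid y)\le1/2$ for all three Bayes factors.*

(ii) *If the centered regressors are orthogonal and $n-k\le(\log n)/10$, then $\Pr(M_0\mid y)\to0$ in probability for $B^{\rm IP}$.*

*Proof.* See Appendix B. ∎

Part (i) combines two known observations. A saturated model has unit Bayes factor (Berger et al., 2016), and $\pi^{\rm HU}$ gives the full model as much weight as the null model, a feature criticized by Berger, García-Donato and Pericchi (2026).

## 5. Concluding Remarks

Table 1 displays the results.

**Table 1.** *Ranges of posterior model consistency under* (D).

| Model prior | True model | $B^{g=n}$, $B^{\rm Mix}$ | $B^{\rm IP}$ |
|---|---|---|---|
| Bernoulli, $k\asymp n^b$ | any | exactly $b<1/2$ | exactly $b<1/2$ |
| Hierarchical uniform | $M_T\ne M_0$ | all $k\le n-1$ | all $k\le n-1$ |
| Hierarchical uniform | $M_0$ | exactly $k\le n-2$ | $k\le n-500\log n$ |

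The logarithm in the last entry has the right order, by Proposition 1. We have not determined the best constant. Thus the conclusions of MGC hold except under the null model with almost no residual degrees of freedom, where they can fail. As in their theorem, the true model is fixed. A true model of growing dimension is not treated here.

## Appendix A: Proof of Theorem 1

We use one standard tail bound. If $U$ is a central or noncentral chi-square variable with mean $a$, then

$$\Pr(|U-a|>\eta a)\le2e^{-\eta^2a/16},\qquad0<\eta\le1. \tag{6}$$

To see this, note that $\log\mathrm Ee^{xU}\le ax/(1-2x)\le ax+4ax^2$ for $|x|\le1/4$, and apply Markov's inequality with $x=\pm\eta/8$.

**1. A typical event.** For small $J$, the variable $S_J$ is chi-square with mean $m-j+\|(I-H_J)\mu\|^2$, which lies between $n/2$ and $(1+\Delta)n$. Let $G$ be the event that $|S_J/\mathrm ES_J-1|\le n^{-1/5}$ for all small $J$. There are at most $n^{\sqrt n}$ small models, so (6) gives

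$$P(G^c)\le2n^{\sqrt n}\exp(-n^{3/5}/32)\to0.$$

On $G$ we have $S_J/n=1+\|(I-H_J)\mu\|^2/n+o(1)$, uniformly over small $J$. Put $q=1/(1+\delta/2)<1$. By (D), on $G$,

$$\mathcal B_T\ge\frac1{2+\Delta},\qquad \frac{S_T}{S_J}\le q\quad\text{for small }J\not\supseteq T. \tag{7}$$

Lemma 1 therefore gives, on $G$ and for small $J$,

$$\frac{B_J}{B_T}\le C\,n^{t/2}\Big(\frac{j+2}n\Big)^{j/2}\Big(\frac{S_T}{S_J}\Big)^{m/2}. \tag{8}$$

**2. Inconsistency.** On $G$, Lemma 1 also gives $B_J/B_T\ge c/\sqrt n$ for each of the $k-t$ models obtained by adding one regressor to $T$. Under the Bernoulli prior, each of them has prior odds $\theta/(1-\theta)$ against $M_T$. By (1),

$$\Pr(M_T\mid y)\le\{1+c(k-t)/\sqrt n\}^{-1}\quad\text{on }G.$$

This proves the second assertion of (i). From here on, the Bernoulli prior is considered only for $k=O(n^b)$ with $b<1/2$.

**3. Small models that omit a true regressor.** Under either prior, $1/\pi(M_T)=e^{o(n)}$. Since the prior probabilities add up to one, (7) and (8) show that on $G$ the sum of $R_J$ over small $J\not\supseteq T$ is at most

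$$C\,n^{t/2}\,q^{m/2}/\pi(M_T)\to0.$$

**4. Small models that contain the true one.** Let $J\supsetneq T$ be small, and put $d=j-t$ and $U=S_T-S_J\sim\chi^2_d$. Fix $\alpha\in(0,1)$, on which the constants may now depend. On $G$ we have $m/S_J=1+o(1)$ uniformly, so

$$(S_T/S_J)^{\alpha m/2}\le\exp\{\alpha mU/(2S_J)\}\le e^{(1+\alpha)U/4}.$$

The right-hand side has expectation $\{2/(1-\alpha)\}^{d/2}$. Moreover,

$$n^{t/2}\Big(\frac{j+2}n\Big)^{j/2}=(d+t+2)^{t/2}\Big(\frac{d+t+2}n\Big)^{d/2}\le\Big(\frac{Cd}n\Big)^{d/2}.$$

Let $\rho_d=\pi(M_J)/\pi(M_T)$, and let $Z$ be the sum of $R_J$ over all small $J\supsetneq T$. Since $x\mapsto x^\alpha$ is subadditive, (8) yields

$$\mathrm E[Z^\alpha;G]\le\sum_{1\le d\le\min(\sqrt n,\,k-t)}\binom{k-t}d\,\rho_d^\alpha\,C^d\Big(\frac dn\Big)^{\alpha d/2}. \tag{9}$$

For the Bernoulli prior, $\rho_d\le C^d$ and $\binom{k-t}d\le(ek/d)^d$. The $d$th term of (9) is then at most $(Ckn^{-\alpha/2})^d$, and we choose $\alpha\in(2b,1)$.

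For the hierarchical uniform prior,

$$\rho_d=\binom{t+d}t\Big/\binom{k-t}d\le C^d\Big/\binom{k-t}d .$$

Since $\binom{k-t}d\le n^d$ and $d/n\le n^{-1/2}$, the $d$th term is at most $(Cn^{1-\alpha-\alpha/4})^d$, and we choose $\alpha=9/10$.

In both cases (9) is bounded by a geometric series whose ratio tends to zero. Hence $Z\to0$ in probability. This completes the proof of (i), because every model is small when $b<1/2$.

**5. Large models.** Only $\pi^{\rm HU}$ remains, and $1/\pi^{\rm HU}(M_T)\le n^{t+1}$. For any event $A$ that depends only on $y/\|y\|$, Lemma 2 gives

$$\mathrm E\Big[\sum_{J\text{ large}}R_J;A\Big]\le C\,n^{1+3t/2}\max_{J\text{ large}}Q_J(A). \tag{10}$$

By Markov's inequality, it suffices to find such an event for which $P(A)\to1$ and the right-hand side of (10) tends to zero.

*The case $t\ge1$.* Take $A=\{\mathcal B_T\le q\}$. It contains $G$, by (7) with $J=\emptyset$, and it can be written as $\{\|H_Ty\|^2\ge(1-q)\|y\|^2\}$.

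Under $Q_J$, put $\tilde y=y/\sqrt{1+g}$. By (4), $\|\tilde y\|^2\ge\|H_Jz\|^2\sim\chi^2_j$. Given $g$, the vector $\tilde y$ is centered normal with covariance at most $I$, so $\|H_T\tilde y\|^2$ is stochastically at most $\chi^2_t$. For large $J$, therefore,

$$Q_J(A)\le\Pr(\chi^2_j<j/2)+\Pr\{\chi^2_t\ge(1-q)j/2\}\le Ce^{-c\sqrt n},$$

and (10) tends to zero.

*The case $t=0$.* Now we need $\max_JQ_J(A)=o(1/n)$. Put $r=m-k\ge1$ and $s^2=S_F/r$. Under $P$ and under every $Q_J$, the variable $s^2$ has the law of $\chi^2_r/r$. Take

$$A=\{\|y\|^2\le\tau ns^2\},$$

with $\tau=3/2$ for $B^{\rm IP}$ and $\tau=n^{1/4}$ for the other two Bayes factors. Under $P$ we have $\|y\|^2/n\to1$ in probability. For $B^{\rm IP}$, (5) gives $r\to\infty$, so $s^2\to1$ in probability. In the other cases, $1/s^2$ is bounded in probability uniformly over $r\ge1$. Thus $P(A)\to1$.

Under $Q_J$, (4) gives $\|y\|^2/n=\|z\|^2/n+\|H_Jz\|^2/w$. For large $J$, (6) shows that $\|z\|^2\ge0.9n$ and $\|H_Jz\|^2\ge0.9(j+2)$ outside an event of probability $Ce^{-c\sqrt n}$. Outside that event, $A$ implies

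$$\tau s^2\ge0.9\,\{1+(j+2)/w\}. \tag{11}$$

For $B^{\rm IP}$ we have $w\le j+2$, so (11) forces $s^2\ge1.2$. By (5) and (6), this has probability at most $2e^{-r/400}=O(n^{-5/4})$.

For $B^{g=n}$ and $B^{\rm Mix}$, (11) forces $ws^2\ge0.9n^{1/4}$, so either $w$ or $s^2$ is at least $0.9n^{1/8}$. Both $e^{w/4}$ and $e^{s^2/4}$ have mean at most $\sqrt2$, the latter by Jensen's inequality. The probability is therefore at most $C\exp(-cn^{1/8})$.

In each case (10) tends to zero. Together with items 3 and 4, this proves (ii). ∎

## Appendix B: Proof of Proposition 1

(i) If $k=m$, then $\mathcal B_F=0$, and (2) gives $B_F=1$. Since $\pi^{\rm HU}(M_F)=\pi^{\rm HU}(M_0)$, we have $R_F=1$ in (1).

(ii) Choose orthonormal coordinates whose first $k$ axes are the directions of the regressors. The coordinates $y_i$ are independent standard normal variables, and $\lambda=m/\|y\|^2=1+O_P(n^{-1/2})$.

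Let $J=F\setminus K$, where $1\le l=|K|\le n^{1/4}$. Then $S_J=S_F+\sum_{i\in K}y_i^2$. For $0\le g\le2$, the first expression in (2) and the inequality $1+x\le e^x$ give

$$L_J(g)\ge e^{-\lambda S_F}\prod_{i\in K}a_i(g),\qquad a_i(g)=\sqrt{1+g}\;e^{-g\lambda y_i^2/2}\in[0,2].$$

By Kolmogorov's theorem, the empirical distribution function of $y_1^2,\dots,y_k^2$ is uniformly within $O_P(n^{-1/2})$ of the $\chi^2_1$ distribution function. Integration by parts then gives

$$\frac1k\sum_{i\le k}e^{-xy_i^2/2}=(1+x)^{-1/2}+O_P(n^{-1/2}),$$

uniformly in $x\ge0$. Hence the mean $\bar a(g)$ of $a_1(g),\dots,a_k(g)$ is $1+O_P(n^{-1/2})$, uniformly in $0\le g\le2$.

Now draw $K$ at random, one element at a time and without replacement. Each new factor $a_i(g)$ has conditional mean at least $\bar a(g)-2l/k$. With probability tending to one, the average of $\prod_{i\in K}a_i(g)$ over $|K|=l$ is therefore at least

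$$\{\bar a(g)-2l/k\}^l\ge(1-n^{-1/3})^{n^{1/4}}\ge1/2,$$

simultaneously for all these $l$ and $g$.

For the intrinsic priors, $\Pr(g\le2)=\Pr\{\sin^2\varphi\ge n/(2j+4)\}\to1/2$ uniformly in $l$, so this probability is eventually at least $1/3$. Also, $\pi^{\rm HU}(M_J)/\pi^{\rm HU}(M_0)=1/\binom kl$. Each value of $l$ thus contributes at least $e^{-\lambda S_F}/6$ to the sum in (1).

Finally, $S_F\sim\chi^2_{m-k}$ with $m-k\le(\log n)/10$, so $\lambda S_F\le(\log n)/5$ with probability tending to one. The sum in (1) is then at least $\lfloor n^{1/4}\rfloor\,n^{-1/5}/6$, which tends to infinity. ∎
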